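# Lipschitz Constant Estimation under Uncorrelated Noise and the Quantum Adversary Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of functionals of a black-box function when the query errors are only assumed to be centred, uncorrelated and of variance at most $\sigma^2$. The error law may vary with the query point, and algorithms may be randomised. For every continuous functional on a compact class of continuous functions on a cube, we show that, as the failure probability $\delta$ tends to zero, the optimal expected number of queries is governed by $\sigma^2\mathrm{Adv}^2/(e\delta)$. Here $\mathrm{Adv}$ is a real-valued form of the adversary bound of quantum query complexity. The formula is asymptotically exact for finite decision problems. For estimation, our two bounds evaluate $\mathrm{Adv}$ at accuracies essentially a factor of two apart.

For the Lipschitz constant of a function on a $d$-dimensional cube with bounded second derivatives, we obtain non-asymptotic bounds that are tight up to constants. At fixed noise level and confidence, accuracy $\epsilon$ costs $\Theta(\epsilon^{-(d+4)})$ adaptive queries, against the previous bound of $O(\epsilon^{-(2d+4)})$. This rate cannot be improved even for independent Gaussian errors. With a fixed number $R$ of rounds the cost is $\Theta(\epsilon^{-(d+4+d/R)})$. Uniform estimation of the gradient costs $\Theta(\epsilon^{-(2d+4)})$ with any amount of adaptivity.

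## 1 Introduction

Lipschitz constants determine the error bounds of set membership identification and Lipschitz interpolation (Milanese and Novara (2004), Calliess et al. (2020)), and the pruning rules of global optimisation (Strongin (1973)). In these applications the constant must usually be learned from noisy data, and little is known about the noise.

Huang, Roberts and Calliess (2023) began the study of the sample complexity of this task for functions with bounded second derivatives. For independent Gaussian noise and random sampling, they found the rate $\epsilon^{-(d+4)}\log(1/\epsilon)$ for a search version of the problem. They observed that this is also the rate for estimating the whole gradient. For general noise, meaning uncorrelated errors of finite variance, their local least squares algorithm (LCLS) uses $O(\epsilon^{-(2d+4)})$ samples. They left the gap between the two rates open, and noted that they knew of no active Lipschitz learning algorithm.

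The standard tools do not close this gap. Median-of-means estimators (Devroye et al. (2016)) and elimination methods (Even-Dar et al. (2006)) require fresh samples to be independent of the past. Uncorrelated errors can be strongly dependent. In particular, they can imitate a steep slope in exactly the region that an algorithm has chosen to inspect.

We show that the cost of ruling out such imitations has a precise description for general functionals. It is the square of the adversary bound of Ambainis (2002), which was introduced to prove lower bounds for quantum algorithms. That bound is $\sqrt N$ for deciding whether one of $N$ bits is set, and $N$ for recovering all the bits. Lipschitz learning is a problem of the first kind, and gradient estimation is one of the second.

### 1.1 Contributions and Outline of Paper

1. We characterise the expected sample complexity of continuous functionals on compact classes as $\delta\to0$ (Theorems 2.3 and 3.1). For finite decision problems the constant is exact (Corollary 3.2).

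2. We determine the non-asymptotic sample complexity of Lipschitz learning under general noise (Theorems 2.4 and 3.3). For fixed $\sigma>0$ and $\delta\le1/16$, the orders in $\epsilon$ are as follows.

| Task | Sampling | Queries |
|---|---|---|
| Lipschitz constant | non-adaptive | $\epsilon^{-(2d+4)}$ |
| Lipschitz constant | $R$ rounds, $R$ fixed | $\epsilon^{-(d+4+d/R)}$ |
| Lipschitz constant | adaptive | $\epsilon^{-(d+4)}$ |
| Gradient, uniformly | adaptive or not | $\epsilon^{-(2d+4)}$ |

3. We give an algorithm that returns a valid upper bound on the Lipschitz constant. Up to logarithms, its cost is optimal for each function whose second derivatives are at most half the assumed bound (Theorems 2.5 and 3.4).

Section 2 contains the lower bounds and Section 3 the algorithms. Section 4 discusses related work. The proofs are in the appendices.

## 2 Assumptions and Sample Complexity Lower Bounds

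### 2.1 Basic Assumptions

Let $\mathcal X=[0,M]^d$ and $\sigma>0$.

**Assumption 1** *(Noisy Oracle) The $i$-th query at $x$ returns $f(x)+\gamma_{x,i}$. The variables $\gamma_{x,i}$ have mean zero and variance at most $\sigma^2$. They are pairwise uncorrelated, and independent of the internal randomness of the algorithm.*

We call such noise *admissible*. This is our formalisation of Assumption 5 of Huang et al. (2023), with the variance bounded rather than fixed. The distinction is inessential: adding independent, very rare jumps raises every variance to $\sigma^2$ and hardly changes the law of any fixed number of answers. To avoid questions of measurability, the possible query points of an algorithm form a countable set.

**Definition 2.1** *(Sample Complexity) Let $\mathcal F$ be a class of continuous functions on $\mathcal X$, and let $\Phi$ map $\mathcal F$ to a metric space. An algorithm is $(\epsilon,\delta)$-correct if its output is within $\epsilon$ of $\Phi(f)$ with probability at least $1-\delta$, for all $f\in\mathcal F$ and all admissible noise. We write $\bar n(\epsilon,\delta)$ for the infimum, over such algorithms, of the worst-case expected number of queries.*

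For Lipschitz learning, $\mathcal F=C^2(\mathcal X,K)$ consists of the $C^2$ functions whose second partial derivatives are bounded by $K$. The functional is
$$L(f)=\max_{x\in\mathcal X}\|\nabla f(x)\|_q,$$
the Lipschitz constant for the norm dual to $\|\cdot\|_q$, where $1\le q\le\infty$.

Let $n_R$ be the smallest fixed query budget of an $(\epsilon,\delta)$-correct algorithm that submits its queries in $R$ batches. Let $n_\infty$ be the smallest budget with unrestricted adaptivity. Let $n^\nabla$ be the analogue of $n_\infty$ for estimating $\nabla f$ in the norm $\sup_x\|\cdot\|_q$. We set
$$N=\Big(\frac{MK}{\epsilon}\Big)^d,\qquad h=\frac{\epsilon^2}{K},\qquad m=\frac{\sigma^2}{\delta h^2}.$$

In results on $C^2(\mathcal X,K)$ we assume $\delta\le1/16$ and $\epsilon\le c_0MK$. There, the positive constants $c,C,c_0,C_1,\dots$ depend only on $d$.

### 2.2 General Functionals

**Definition 2.2** *(Adversary Bound) For a finite set $\mathcal G\subset\mathcal F$, let*
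$$\mathrm{Adv}_{\mathcal G}(\epsilon)=\inf_{(w_f)}\ \max_{\substack{f,g\in\mathcal G\\ \operatorname{dist}(\Phi f,\Phi g)>\epsilon}}\Big(\sum_x\sqrt{w_f(x)w_g(x)}\,|f(x)-g(x)|\Big)^{-1}.$$
*The infimum is over all choices of a finitely supported probability measure $w_f$ on $\mathcal X$ for each $f\in\mathcal G$. An empty maximum is zero. Set $\mathrm{Adv}(\epsilon)=\sup_{\mathcal G}\mathrm{Adv}_{\mathcal G}(\epsilon)$.*

**Theorem 2.3** *(Sample Complexity Bound – General) For every $\mathcal F$, $\Phi$, $\epsilon>0$ and $\delta\le1/4$,*
$$\bar n(\epsilon,\delta)\ \ge\ (1-\delta)^2\,\frac{\sigma^2\,\mathrm{Adv}(2\epsilon)^2}{e\,\delta}.$$

The two measures in Definition 2.2 play different roles in the proof. The measure $w_g$ describes where the algorithm looks when the data resemble $g$. The measure $w_f$ prices the variance that the noise must spend to make $f$ resemble $g$.

### 2.3 Lipschitz Learning

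**Theorem 2.4** *(Sample Complexity Bound – Lipschitz Learning) For every $R\ge1$,*
$$n_\infty\ge c\,(N+Nm),\qquad n_R\ge c\,\big(N+R^{-3}N^{1+1/R}m\big),\qquad n^\nabla\ge c\,(N+N^2m).$$
*Even for independent $\mathcal N(0,\sigma^2)$ errors, estimating $L(f)$ requires $cN\sigma^2/h^2$ adaptive queries.*

For $R=1$, the term $N^2m=\sigma^2M^{2d}K^{2d+2}/(\delta\epsilon^{2d+4})$ is the bound of Huang et al. (2023, Remark 3.11) for LCLS. So that bound cannot be improved by any non-adaptive algorithm.

Applications often need an overestimate of $L(f)$. Call an algorithm *feasible* if its output $U$ satisfies $\mathbb P(U\ge L(f))\ge1-\delta$, for all $f\in C^2(\mathcal X,K)$ and all admissible noise. Define
$$\rho(x)=\frac{L(f)-\|\nabla f(x)\|_q+\epsilon}{K},\qquad H(f)=\int_{\mathcal X}\Big(1+\frac{\sigma^2}{\delta K^2\rho(x)^4}\Big)\frac{dx}{\rho(x)^d}.$$

**Theorem 2.5** *(Sample Complexity Bound – Instance-Dependent) Let $f\in C^2(\mathcal X,K/2)$. Suppose that a feasible algorithm with budget $n$, given noiseless values of $f$, returns $U\le L(f)+\epsilon$ with probability at least $1/2$. Then $n\ge cH(f)/\log(MK/\epsilon)$.*

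## 3 Active Estimation under Uncorrelated Noise

### 3.1 Overview

Our algorithms create their own independence. Fix a large finite *pool* of nearby points, and sample from it uniformly with replacement. Record the first answer $Y(x)$ at each point, and reuse it if that point is drawn again.

Conditionally on the whole noise field, these draws are independent. Their conditional bias is the average error over the pool, which is small because the errors are uncorrelated. Their conditional variance is random, and only its expectation is controlled. The algorithms are designed so that their error probability and their cost are bounded linearly in this variance.

### 3.2 General Theoretical Analysis

**Theorem 3.1** *(Matching Upper Bound) Let $\mathcal F$ be compact in the uniform norm, and let $\Phi$ be continuous. For all $0<\epsilon'<\epsilon$,*
$$\limsup_{\delta\to0}\ \frac{e\,\delta}{\sigma^2}\,\bar n(\epsilon,\delta)\le\mathrm{Adv}(\epsilon')^2.$$

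The algorithm makes a cheap guess $g$ and verifies it by sampling according to $w_g$. Together with Theorem 2.3, this gives the following.

**Corollary 3.2** *(Exact Constant) Let $\mathcal F$ be finite, and give the range of $\Phi$ the discrete metric. The optimal expected number of queries needed to output $\Phi(f)$ with probability at least $1-\delta$ is*
$$\big(\mathrm{Adv}(1/2)^2+o(1)\big)\frac{\sigma^2}{e\,\delta}\qquad(\delta\to0).$$

### 3.3 Lipschitz Learning and Sample Complexity Upper Bounds

Let $Q\subset\mathcal X$ be a cube of side $r$. Its pool consists of $T$ points in the interior of its lower corner subcube of side $r/2$. For a pool point $u$, let
$$G(u)=\frac2r\big(Y(u+\tfrac r2\mathbf e_i)-Y(u)\big)_{i=1}^d.$$

A *test of size $k$* averages $G(u)$ over $k$ independent draws and reports the $q$-norm of the average. It uses at most $(d+1)k$ queries. We measure budgets in draws and take $T$ equal to the budget.

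The constant $C_1$ below comes from Lemma B.1. The algorithms stop when the next test would exceed the budget.

**Algorithm 1** (inputs: $K$, $\epsilon$ and a budget $B$)

1. Partition $\mathcal X$ into $N_1$ cubes of side $r=M/\lceil C_1MK/\epsilon\rceil$.
2. Test every cube with size $k_0=\lfloor B/(11N_1)\rfloor$. The *index* of a cube is the smallest value that it has reported.
3. Repeatedly test a cube of largest index, doubling the size of its previous test.
4. Return the largest index.

**Theorem 3.3** *(Finite Sample Guarantee) Algorithm 1 is $(\epsilon,\delta)$-correct whenever $B\ge CN(1+m)$. Moreover,*
$$n_\infty\le C(N+Nm),\qquad n_R\le C\big(RN+R^2N^{1+1/R}m\big),\qquad n^\nabla\le C(N+N^2m).$$
*The last bound is attained non-adaptively.*

These bounds match Theorem 2.4 for unrestricted adaptivity and for every fixed $R$. Algorithm 1 does not need to know $\sigma$.

The next algorithm refines the partition only where the function appears steep. It also keeps re-testing large cubes, so that a misleading region cannot absorb the budget. Put $r_j=M2^{-j}$ and $J=\lceil\log_2(2C_1MK/\epsilon)\rceil$, and define
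$$v(r)=\frac{16d\sigma^2}{K^2r^4},\qquad k_j=\Big\lceil\frac{2(J+1)v(r_j)}{\delta}\Big\rceil.$$

**Algorithm 2** (inputs: $K,\sigma,\epsilon,\delta$ and a budget $B$)

Maintain a dyadic tree of cubes. Successive tests of a cube of depth $j$ have sizes $k_j,2k_j,4k_j,\dots$. The *bound* of this cube is its smallest report plus $C_1Kr_j$, or $+\infty$ if it is untested. The *value* of a leaf is the smallest bound among the tree cubes containing it. Test the root, and then repeat:

1. Choose a leaf of largest value and make a *move*. If its depth is below $J$, split it and test each child once. Otherwise run its next test.
2. For each internal cube $Q$, let $W(Q)$ be the total size of the moves made inside $Q$. Run further tests of $Q$ until the total size of its tests is at least $W(Q)$.

Return the largest value of a leaf.

**Theorem 3.4** *(Instance-Dependent Guarantee) Algorithm 2 is feasible for every budget. For every $f\in C^2(\mathcal X,K)$, if $B\ge CJ^2H(f)$, then its output is at most $L(f)+\epsilon$ with probability at least $1-\delta$, under all admissible noise.*

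For example, suppose that $\|\nabla f\|_q$ has a single, non-degenerate interior maximum. Then $H(f)$ is of order $\epsilon^{-(d/2+4)}$ for fixed $\sigma$ and $\delta$.

## 4 Connections to Related Fields

### 4.1 Query Complexity

Let $\phi$ be a possibly partial Boolean function. Encode its input $z$ as $\sum_iz_ib_i$, where the $b_i$ are continuous bumps of height one with disjoint supports. By Cauchy–Schwarz, it is optimal in Definition 2.2 to place the weights on the peaks. Then $\mathrm{Adv}(1/2)$ becomes
$$\min_w\ \max_{\phi(z)\ne\phi(z')}\Big(\sum_{i:\,z_i\ne z_i'}\sqrt{w_z(i)w_{z'}(i)}\Big)^{-1}.$$

This is the minimax form of the quantum adversary bound with non-negative weights, which builds on Laplante and Magniez (2008). Špalek and Szegedy (2006) proved it equivalent to the other forms of that bound.

Corollary 3.2 therefore gives the bound an exact meaning in classical statistics. For $n$ bits, OR costs asymptotically $n\sigma^2/(e\delta)$ queries and parity costs $n^2\sigma^2/(e\delta)$. Belovs and Yolcu (2023) gave a quantum operational meaning to the different bound with negative weights. We know of no earlier connection with uncorrelated noise.

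### 4.2 Sequential Design and Global Optimisation

Guessing and then verifying goes back to Chernoff (1959). For independent observations, the resulting complexity is a constant times $\log(1/\delta)$, where the constant is a max-min Kullback–Leibler quantity (see also Garivier and Kaufmann (2016)). Theorems 2.3 and 3.1 are a counterpart for uncorrelated errors.

For best-arm identification with independent bounded rewards, limiting the number of rounds costs only an iterated logarithm (Agarwal et al. (2017)). Here it costs a factor $N^{1/R}$. The two-point laws in our lower bounds are standard in heavy-tailed mean estimation (Devroye et al. (2016)).

Algorithm 2 uses the optimistic refinement rule of Munos (2011). Integrals like $H(f)$ describe certified Lipschitz optimisation with exact or independently perturbed values (Bachoc et al. (2021), Zhao (2026)).

## 5 Conclusions

Under general noise, an active algorithm learns a Lipschitz constant at the Gaussian rate in $\epsilon$. The slower rate of LCLS is the cost of sampling non-adaptively, and also the cost of learning the whole gradient. The difference between the two tasks is the difference between their adversary bounds.

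The results have the following limits.

- Theorem 3.1 is asymptotic in $\delta$ and concerns expected cost. We do not claim that $\mathrm{Adv}$ determines the complexity of general problems at fixed $\delta$.
- Apart from the Gaussian statement, our noise-dependent lower bounds use skewed, dependent errors whose law varies with location. They do not apply to i.i.d. errors.
- The constants in the Lipschitz results depend on $d$.

## References

A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.

F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

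J.-P. Calliess, S. Roberts, C. Rasmussen and J. Maciejowski. Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control. *Automatica*, 2020.

H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.

L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.

E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

J. W. Huang, S. Roberts and J.-P. Calliess. On the sample complexity of Lipschitz constant estimation. *TMLR*, 2023.

S. Laplante and F. Magniez. Lower bounds for randomized and quantum query complexity using Kolmogorov arguments. *SIAM J. Comput.*, 2008.

M. Milanese and C. Novara. Set membership identification of nonlinear systems. *Automatica*, 2004.

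R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.

R. Špalek and M. Szegedy. All quantum adversary methods are equivalent. *Theory of Computing*, 2006.

R. Strongin. On the convergence of an algorithm for finding a global extremum. *Engineering Cybernetics*, 1973.

R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

## A Proofs: Lower Bounds on Sample Complexity

**Lemma A.1** *(Imitation) Let $f,g$ be functions on $\mathcal X$, and let $V$ be a positive function. There are independent centred errors, of variance at most $V(x)$ at $x$, such that every query to $f$ at $x$ returns exactly $g(x)$ with probability at least $\exp(-(f(x)-g(x))^2/V(x))$. Consequently, for every event $E$ determined by the run of an algorithm,*
$$\mathbb P(E)\ge\mathbb E_g\Big[\mathbf 1_E\exp\Big(-\sum_t\frac{(f(x_t)-g(x_t))^2}{V(x_t)}\Big)\Big],$$
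*where $\mathbb E_g$ refers to the run on noiseless values of $g$, with queries $x_t$.*

**Proof** Put $D=g(x)-f(x)$ and $o=D^2/V(x)$. If $D=0$, use zero error. Otherwise let the error be $D$ with probability $1/(1+o)$, and $-D/o$ with probability $o/(1+o)$.

Its mean is zero, its variance is $D^2/o=V(x)$, and $1/(1+o)\ge e^{-o}$. The last claim follows by keeping only the runs on which every answer agrees with $g$. ∎

We will mix these noise fields, and the zero field, using a hidden random variable. Given that variable, the errors are independent and centred. The mixture is therefore uncorrelated, and its variance at each point is the average of the conditional variances.

**Proof of Theorem 2.3.** Fix a finite set $\mathcal G$ and a correct algorithm whose expected cost is at most $n$. Say that $f,g\in\mathcal G$ *conflict* if $\operatorname{dist}(\Phi f,\Phi g)>2\epsilon$.

Partition $\mathcal X$ into finitely many cells on which every member of $\mathcal G$ oscillates by at most $\eta$. Choose a point $x_i$ in cell $i$, and put
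$$D_{fg}(i)=|f(x_i)-g(x_i)|+2\eta.$$
Let $t_g(i)$ be the expected number of queries in cell $i$ on noiseless $g$. Then $\sum_it_g(i)\le n$.

Fix $f$. Let $\mathcal V$ be the set of positive vectors $V$ such that
$$\sum_i\frac{t_g(i)D_{fg}(i)^2}{V_i}\le1-\delta\tag{1}$$
for some $g$ in conflict with $f$.

Given such $V$ and $g$, apply Lemma A.1 with variance $V_i$ on cell $i$. Let $E$ be the event that the output is within $\epsilon$ of $\Phi g$. Then $\mathbb P_g(E)\ge1-\delta$, and on $E$ the output is wrong for $f$. Jensen's inequality, applied conditionally on $E$, shows that the error probability is at least
$$\mathbb P_g(E)\exp\Big(-\frac{1-\delta}{\mathbb P_g(E)}\Big)\ge\frac{1-\delta}{e}.$$

Put $s=(1-\delta)\sigma^2/(e\delta)$, which exceeds $\sigma^2$ because $\delta\le1/4$. We claim that no convex combination of vectors in $\mathcal V$ has all coordinates below $s$.

Otherwise its coordinates would be at most some $s'\in[\sigma^2,s)$. Use the corresponding mixture with probability $\sigma^2/s'$, and zero noise otherwise. This noise is admissible, yet the error probability is at least $(\sigma^2/s')(1-\delta)/e>\delta$. This proves the claim.

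Separating the convex hull of $\mathcal V$ from the open set $\{V:V_i<s\text{ for all }i\}$ gives a probability vector $a_f$ such that $\sum_ia_f(i)V_i\ge s$ on $\mathcal V$. If $\mathcal V$ is empty, take any $a_f$.

By Cauchy–Schwarz, the infimum of $\sum_ia_f(i)V_i$ subject to (1) is
$$\frac1{1-\delta}\Big(\sum_i\sqrt{a_f(i)t_g(i)}\,D_{fg}(i)\Big)^2.$$
Choose probability vectors $a'_g\ge t_g/n$. For every conflicting ordered pair, we obtain
$$\sum_i\sqrt{a_f(i)a'_g(i)}\,D_{fg}(i)\ge\sqrt{(1-\delta)s/n}.$$

Finally, let $w_f(x_i)=(a_f(i)+a'_f(i))/2$. Then
$$\sqrt{w_fw_g}\ge\tfrac12\Big(\sqrt{a_fa'_g}+\sqrt{a'_fa_g}\Big),\qquad\sum_i\sqrt{w_f(x_i)w_g(x_i)}\le1.$$
Hence the sum in Definition 2.2 is at least $\sqrt{(1-\delta)s/n}-2\eta$ for every conflicting pair. Letting $\eta\to0$ gives $n\ge(1-\delta)s\,\mathrm{Adv}_{\mathcal G}(2\epsilon)^2$. ∎

**Proof of Theorem 2.4.** Fix a smooth non-zero function $\psi$, supported inside the unit cube, whose second partial derivatives are bounded by one. Partition $\mathcal X$ into $N_0$ cubes $Q_i$ of side $r=M/\lfloor c_1MK/\epsilon\rfloor$. Let $b_i$ be the translate of $Kr^2\psi(\cdot/r)$ supported in $Q_i$.

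For $c_1$ small enough, $L(b_i)>2\epsilon$. Also $N_0\ge cN$ and $h_0:=\|b_i\|_\infty\le Ch$. Every sum of distinct bumps belongs to $C^2(\mathcal X,K)$.

*Noiseless and Gaussian bounds.* When $f=0$, some $Q_i$ receives at most $n/N_0$ queries in expectation. Without noise, the runs on $0$ and $b_i$ are then within $n/N_0$ in total variation. With Gaussian noise, their Kullback–Leibler divergence is at most $nh_0^2/(2N_0\sigma^2)$. A correct algorithm distinguishes the two functions, so $n\ge cN$ in the first case and $n\ge cN\sigma^2/h^2$ in the second.

*The bound on $n_\infty$.* Take $\mathcal G=\{0,b_1,\dots,b_{N_0}\}$. For any weights, some $i$ has $w_0(\operatorname{supp}b_i)\le1/N_0$. By Cauchy–Schwarz, the sum in Definition 2.2 for the pair $(0,b_i)$ is at most $h_0/\sqrt{N_0}$. Thus $\mathrm{Adv}(2\epsilon)\ge\sqrt{N_0}/h_0$, and Theorem 2.3 applies.

*The bound on $n^\nabla$.* Take all the functions $\sum_iz_ib_i$ with $z\in\{0,1\}^{N_0}$. If $z,z'$ differ only in coordinate $i$, their sum in Definition 2.2 is at most
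$$\tfrac{h_0}2\big(w_z(\operatorname{supp}b_i)+w_{z'}(\operatorname{supp}b_i)\big).$$
The average of this expression over $z$ and $i$ is at most $h_0/N_0$. Thus $\mathrm{Adv}(2\epsilon)\ge N_0/h_0$ for the gradient, and Theorem 2.3 applies again.

*The bound on $n_R$.* Put $s^2=\sigma^2/(16\delta)$. Any centred uncorrelated noise of variance at most $s^2$ becomes admissible if it is switched on only with probability $16\delta$. A correct algorithm therefore errs with probability at most $1/16$ under such noise.

Set
$$\kappa=N_0^{1/R},\qquad V_j=\frac{s^2\kappa^j}R,\qquad\pi_j=\frac{\kappa^{-j}}R,\qquad t_j=\frac{V_j}{8h_0^2}.$$
A cube $Q_i$ on which $f=0$ is a *decoy of level $j$* if its noise imitates $b_i$ with variance $V_j$, as in Lemma A.1. We use three laws.

- Under $\mathbb P$, we have $f=0$. Independently, each cube is a decoy of level $j$ with probability $\pi_j$, for $1\le j<R$, and is otherwise noiseless.
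- Under $\mathbb P_i$, we have $f=b_i$ and $Q_i$ is noiseless. The other cubes behave as under $\mathbb P$.
- Under $\mathbb P'$, we have $f=0$ and one uniformly chosen cube is a decoy of level $R$. The other cubes behave as under $\mathbb P$.

In all cases the variance is at most $\sum_{1\le j<R}\pi_jV_j+V_R/N_0\le s^2$.

Let $T_j^i$ count the queries in $Q_i$ during the first $j$ rounds, with $T_0^i=0$. The event $E_j^i=\{T_{j+1}^i>t_{j+1}\}$ is determined by the internal randomness and the first $j$ rounds. A decoy of level $j$ answers $\lfloor t_j\rfloor$ queries exactly as $b_i$ does with probability at least $e^{-1/8}$. Hence
$$\mathbb P(E_j^i)\ge\pi_je^{-1/8}\,\mathbb P_i\big(E_j^i\cap\{T_j^i\le t_j\}\big)\qquad(0\le j<R).$$
For $j=0$ this holds because the first round does not depend on any answers.

At most $n/t_{j+1}$ cubes receive more than $t_{j+1}$ queries. Decomposing according to the first round in which $T_j^i$ exceeds $t_j$, we get
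$$\frac1{N_0}\sum_i\mathbb P_i(T_R^i>t_R)\le\sum_{j=0}^{R-1}\frac{2n}{N_0\pi_jt_{j+1}}=\frac{16R^3h_0^2\,n}{N_0\kappa s^2}.$$

Suppose that the right side is at most $1/4$. Under each $\mathbb P_i$, the output exceeds $\epsilon$ with probability at least $15/16$. Comparing the real bump with a decoy of level $R$ gives
$$\mathbb P'(\text{output}>\epsilon)\ge e^{-1/8}\Big(\frac{15}{16}-\frac14\Big)>\frac1{16}.$$
This contradicts correctness at $f=0$. Therefore $n\ge cR^{-3}N^{1+1/R}m$. ∎

**Proof of Theorem 2.5.** We have $\epsilon/K\le\rho\le CM$. So there is a set $S=\{\rho_0\le\rho<2\rho_0\}$ that contributes at least $cH(f)/\log(MK/\epsilon)$ to $H(f)$.

Fix a smooth function $\varphi$ supported in the open unit ball, with $\varphi(0)=1$. For $z\in S$, choose $u_z$ with $\|u_z\|_q=1$ and $\nabla f(z)=\|\nabla f(z)\|_qu_z$. Define
$$b_z(x)=c_2K\ell\,\langle u_z,x-z\rangle\,\varphi\Big(\frac{x-z}\ell\Big),\qquad\ell=\frac{2\rho_0}{c_2}.$$
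For $c_2$ small enough, $f+b_z\in C^2(\mathcal X,K)$ and $\|b_z\|_\infty\le CK\rho_0^2$. Moreover,
$$L(f+b_z)\ge\|\nabla f(z)\|_q+2K\rho_0>L(f)+\epsilon.$$

Let $T_z$ be the expected number of queries in the support of $b_z$ on noiseless $f$. On noiseless $f+b_z$, the output is too small with probability at least $1/2-T_z$. Hence $T_z\ge1/4$.

Now let the noise make $f+b_z$ imitate $f$, with variance $\sigma^2/(4\delta)$, on an event of probability $4\delta$. By Lemma A.1 and $e^{-y}\ge1-y$, feasibility requires
$$\delta\ge4\delta\Big(\frac12-\frac{4\delta\|b_z\|_\infty^2}{\sigma^2}T_z\Big).$$
The two bounds give $T_z\ge c\big(1+\sigma^2/(\delta K^2\rho_0^4)\big)$.

A maximal $2\ell$-separated subset of $S$ has at least $c\operatorname{vol}(S)/\rho_0^d$ points, and the corresponding supports are disjoint. Summing $T_z$ over this subset proves the theorem. ∎

## B Proofs: Theoretical Properties of the Lipschitz Learning Algorithms

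We draw the random choices for all possible tests in advance. A test of a cube of side $r$ is *accurate* if the noise part of its average has Euclidean norm at most $Kr$. Tests of size greater than $T$ are never run, and we declare them accurate.

**Lemma B.1** *(Local Tests) Let $Q$ have side $r$.*

1. *The average in an accurate test that is run is within $C_1Kr$ of $\nabla f(x)$ in the $q$-norm, for every $x\in Q$.*
2. *There is a function $v_Q$ of the noise field, with $\mathbb Ev_Q\le v(r)$, with the following property. Given the field, the tests are independent, and a test of size $k$ is inaccurate with probability at most $v_Q/k$.*
3. *Consider tests of sizes $k,2k,4k,\dots$, and let $\tau_Q$ be their total size up to and including the first accurate one. Then $\mathbb E(\tau_Q-k)\le20v(r)$.*

**Proof** Each coordinate of the noiseless part of $G(u)$ is a partial derivative of $f$ at a point of $Q$. This gives (1).

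Let $\zeta(u)$ be the noise part of $G(u)$. Let $\mu$ and $V$ be the pool averages of $\zeta(u)$ and $\|\zeta(u)\|_2^2$. The $(d+1)T$ points involved are distinct, so
$$\mathbb EV\le\frac{8d\sigma^2}{r^2},\qquad\mathbb E\|\mu\|_2^2\le\frac{8d\sigma^2}{Tr^2}.$$
Given the field, an average of $k\le T$ draws of $\zeta$ has second moment at most $\|\mu\|_2^2+V/k$. Markov's inequality gives (2) with $v_Q=(T\|\mu\|_2^2+V)/(Kr)^2$.

For (3), write $s_i=2^ik$. By conditional independence,
$$\mathbb E[\tau_Q-k\mid\gamma]\le\sum_{i\ge0}s_{i+1}\prod_{l\le i}\min\Big(1,\frac{v_Q}{s_l}\Big)=2\sum_{i\ge0}\min(s_i,v_Q)\prod_{l<i}\min\Big(1,\frac{v_Q}{s_l}\Big).$$
The terms with $s_i\le4v_Q$ contribute at most $16v_Q$. The others contribute at most $2v_Q(1+\frac14+\frac1{16}+\cdots)\le3v_Q$. Taking expectations gives (3). ∎

**Proof of Theorem 3.3.** Write $L=L(f)$ and $v=v(r)$. We have $N_1\le CN$, $v/\delta\le Cm$ and $C_1Kr\le\epsilon$. Let $Q^*$ contain a maximiser of $\|\nabla f\|_q$. Call a cube *high* if its index exceeds $L+\epsilon$. A high cube has had no accurate test.

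*Algorithm 1.* The assumption on $B$ gives $k_0\ge\max(1,4v/\delta)$. All tests of $Q^*$ are accurate with probability at least $1-2v/k_0\ge1-\delta/2$. On this event the output is at least $L-\epsilon$.

By Lemma B.1(3) and Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_Q\tau_Q\le N_1k_0+40N_1v/\delta\le11N_1k_0\le B.$$

As long as a high cube exists, step 3 tests only high cubes. The total size of the tests so far, including the next one, is then at most $\sum_Q\tau_Q$. So on this event the algorithm cannot stop while a high cube exists. Indices never increase, and hence the output is at most $L+\epsilon$.

*$R$ rounds.* Put $\kappa=N_1^{1/R}$. In round $j$, test the $\lceil N_1\kappa^{1-j}\rceil$ cubes of largest index, with size $\lceil4Rv\kappa^j/\delta\rceil$. Return the largest index.

Let $I_j$ count all cubes whose round-$j$ test is inaccurate, whether or not it is run. Then $\mathbb EI_j\le\delta N_1\kappa^{-j}/(4R)$. With probability at least $1-\delta/2$, all $R$ tests of $Q^*$ are accurate and $I_j<N_1\kappa^{-j}$ for every $j$.

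On this event, induction shows that every high cube is tested in round $j$, and that at most $I_j$ remain high afterwards. Since $I_R<1$, the output is within $\epsilon$ of $L$. The number of draws is at most $2RN_1+8R^2N_1\kappa v/\delta$.

When $R=1$, this event makes every test accurate. The averages then estimate $\nabla f$ within $\epsilon$ everywhere, which proves the bound on $n^\nabla$. ∎

**Proof of Theorem 3.4.** Fix a nested chain of cubes containing a maximiser of $\|\nabla f\|_q$. All their tests are accurate with probability at least $1-\sum_{j=0}^J2v(r_j)/k_j\ge1-\delta$. On this event the leaf in the chain always has value at least $L=L(f)$. This proves feasibility.

Call a cube of depth $j$ *clear* if it contains a point with $\rho\ge2C_1r_j$. After one accurate test, a clear cube has bound at most $L+\epsilon$. All cubes of depth $J$ are clear.

Let $\mathcal T$ consist of the cubes with no clear strict ancestor. At depth $j$, at most $r_j^{-d}\operatorname{vol}\{\rho<2C_1r_j\}$ cubes are not clear. Using $k_{j+1}\le16k_j$ and $\rho\le CM$, and summing geometric series, we get
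$$\sum_{Q\in\mathcal T}k_{\operatorname{depth}(Q)}\le CJH(f).$$
Since $k_j\ge v(r_j)/\delta$, Lemma B.1(3) and Markov's inequality give
$$\sum_{Q\in\mathcal T}\tau_Q\le CJH(f)\tag{2}$$
with probability at least $1-\delta$.

Consider the iterations begun while the largest value exceeds $L+\epsilon$. We claim that, if these iterations are completed, their moves have total size at most $C\sum_{Q\in\mathcal T}\tau_Q$.

A cube $Q\in\mathcal T$ that is not clear is split at most once, at cost at most $C\tau_Q$. Every other move takes place inside a clear cube $Q\in\mathcal T$ that has had no accurate test. If $Q$ has depth $J$, these moves are its own tests and total at most $\tau_Q$.

Otherwise, step 2 ensures that $W(Q)\le\tau_Q$ before the move. The move costs at most $16\cdot2^d$ times the total size of the earlier tests of the chosen leaf. That total is at most $W(Q)$ if the leaf is a strict descendant of $Q$, and at most $\tau_Q$ if it is $Q$ itself. So $W(Q)\le C\tau_Q$ after the move, which proves the claim.

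Because sizes double, step 2 spends at most $3W(Q)$ on each cube $Q$. Each move lies inside at most $J+1$ cubes. Thus, on the event (2), the first test and all these iterations together cost at most $CJ^2H(f)\le B$. The largest value therefore falls to at most $L+\epsilon$ within the budget, and it never increases. ∎

## C Proofs: The General Upper Bound

**Proof of Theorem 3.1.** We may assume that $\mathrm{Adv}(\epsilon')<\infty$. Fix $A>\mathrm{Adv}(\epsilon')$. Take $0<\eta<\min(1/2,1/(5A))$ small enough that, on $\mathcal F$,
$$\|f-g\|_\infty\le\eta\quad\Longrightarrow\quad\operatorname{dist}(\Phi f,\Phi g)\le\epsilon-\epsilon'.$$

Let $\mathcal G\subset\mathcal F$ be a finite $\eta/4$-net. Choose weights $(w_g)_{g\in\mathcal G}$ for which every sum in the definition of $\mathrm{Adv}_{\mathcal G}(\epsilon')$ is at least $1/A$. By equicontinuity, there is a finite set $S$, containing their supports, such that
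$$\|f-g\|_\infty\le\max_S|f-g|+\eta/4\qquad(f,g\in\mathcal F).$$

Let $n\to\infty$ be an integer parameter. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in $f$ and in the noise.

*The algorithm.* The procedure $\mathrm{Guess}(k)$ queries each point of $S$ exactly $k$ times. It returns the member of $\mathcal G$ that is closest to the averages in the maximum norm on $S$. By Chebyshev's inequality, all averages are within $\eta/4$ of $f$ with probability $1-O(1/k)$. In that case the returned function is within $\eta$ of $f$ on $\mathcal X$.

For each $x\in S$, choose a pool of $n^2$ points outside $S$, on which every member of $\mathcal F$ is within $\eta/2$ of its value at $x$. Put $b=\lceil n^{2/3}\rceil$. A *block* at $x$ is the average of $Y(u)$ over $b$ independent draws from this pool.

1. Compute $g=\mathrm{Guess}(\lceil\sqrt n\rceil)$.
2. At each $x\in S$, form $k_x=\lfloor nw_g(x)/b\rfloor$ blocks. If every block is within $3\eta$ of the corresponding value $g(x)$, return $\Phi(g)$.
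3. Otherwise return $\Phi(\mathrm{Guess}(\lceil n^{7/6}\rceil))$.

The repetition indices used in step 3 are fixed in advance. Hence the probability that step 3 is reached and returns a wrong answer is $O(n^{-7/6})$.

Let $\mu_x$ and $V_x$ be the pool averages of $Y(u)-f(x)$ and of its square. Then $\mathbb EV_x\le\sigma^2+\eta^2$. By Chebyshev's inequality, the event
$$\mathcal E=\{|\mu_x|\le\eta\text{ for all }x\in S\}$$
has probability $1-O(n^{-2})$. Given the noise field, $g$ is fixed and the blocks are independent. A block at $x$ has conditional mean $f(x)+\mu_x$ and conditional variance at most $V_x/b$.

*Cost.* Suppose that $\mathcal E$ holds and $\|f-g\|_\infty\le\eta$. Then step 2 rejects only if some block deviates from its conditional mean by more than $\eta$. This has conditional probability at most $\sum_x(n/b)V_x/(b\eta^2)$.

So step 3 is reached with probability $O(n^{-1/3})$. The expected number of queries is at most
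$$O(\sqrt n)+n+O(n^{7/6-1/3})=n+o(n).$$

*Error probability.* Condition on a noise field in $\mathcal E$ for which $\operatorname{dist}(\Phi f,\Phi g)>\epsilon$. Let $f_0\in\mathcal G$, depending only on $f$, be within $\eta/4$ of $f$. Then $\operatorname{dist}(\Phi f_0,\Phi g)>\epsilon'$. Put
$$D_x=\big(|f_0(x)-g(x)|-5\eta\big)_+,\qquad W=\sum_xw_{f_0}(x)V_x.$$
The variable $W$ does not depend on $g$, and $\mathbb EW\le\sigma^2+\eta^2$.

To be accepted, a block at a point with $D_x>0$ must deviate from its conditional mean by at least $D_x$ in a specified direction. By Cantelli's inequality, this has probability at most $1/(1+y_x)$, where $y_x=bD_x^2/V_x\in[0,\infty]$. We set $y_x=0$ if $D_x=0$.

If $y_x>\eta$ for some $x$ with $w_g(x)>0$, then $k_x$ is of order $n^{1/3}$. The acceptance probability is then at most $(1+\eta)^{-k_x}=o(1/n)$.

Otherwise, for large $n$, we have $\log(1+y_x)\ge(1-\eta)y_x$ and $k_xb\ge(1-\eta)nw_g(x)$ on the support of $w_g$. The acceptance probability is then at most
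$$\exp\Big(-(1-\eta)^2n\sum_x\frac{w_g(x)D_x^2}{V_x}\Big).$$
By Cauchy–Schwarz and the choice of the weights,
$$\sum_x\frac{w_g(x)D_x^2}{V_x}\ge\frac1W\Big(\sum_x\sqrt{w_g(x)w_{f_0}(x)}\,D_x\Big)^2\ge\frac{(1/A-5\eta)^2}{W}.$$

Now use $e^{-y}\le1/(ey)$, and take expectations over the noise field. The total error probability is at most
$$\frac{\sigma^2+\eta^2}{e\,n\,(1-\eta)^2(1/A-5\eta)^2}+o(1/n).$$

Choosing $n$ to make this at most $\delta$ gives
$$\limsup_{\delta\to0}\ e\delta\,\bar n(\epsilon,\delta)\le\frac{\sigma^2+\eta^2}{(1-\eta)^2(1/A-5\eta)^2}.$$
Let $\eta\to0$, and then let $A$ decrease to $\mathrm{Adv}(\epsilon')$. ∎

**Proof of Corollary 3.2.** For the discrete metric, $\mathrm{Adv}$ is constant on $(0,1)$. Apply Theorems 2.3 and 3.1 with $\epsilon=1/4$. ∎
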